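# Improper Learning from Self-Generated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly publishes a generative model, then trains on a stream that mixes real data with samples from any of its earlier models. The mixing weights are hidden, and an adaptive adversary may change them every round, provided the real fraction is at least $\lambda$. Earlier minimax guarantees for distribution estimation need known weights and contamination by the latest model only. We solve the general problem with an improper learner that replaces a vanishing fraction of its outputs by an identifying mark, and is charged for doing so.

When the real distribution is fixed, every published model attains the classical minimum-distance rate up to a factor $1/\lambda$ and a logarithmic confidence term. This holds for any totally bounded model class, with a mark rate of $O(\log T/(\lambda^2t))$ at time $t$. When the real data is also adversarial, we obtain $O(\log^2T)$ log-loss regret for smooth, strongly convex families. We prove a matching $\Omega(\log^2T)$ lower bound, so self-contamination costs exactly one extra logarithm. Without marks, every learner is inconsistent and has linear regret.

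## 1 Introduction

The outputs of generative models return to the corpora on which their successors are trained. The resulting degradation is called model collapse [Shumailov et al., 2024]. Most analyses prescribe how the outputs return: typically, a set proportion of each batch comes from the most recent model. A learner that collects public data has no such description. Old models stay in use, their popularity changes, and the amount of real data is unknown.

This paper asks whether the rates of uncontaminated learning can be attained when the feedback is arbitrary. Having published models $Q_1,\dots,Q_t$, the learner observes

$$X_t\sim \lambda_tP_t^{\rm nat}+\sum_{s\le t}w_{t,s}Q_s. \tag{1.1}$$

Here $P_t^{\rm nat}$ is the distribution of real data, and an adversary chooses the hidden weights $\lambda_t,w_{t,s}$.

Our approach comes from non-stochastic control. Simchowitz, Singh and Hazan [2020] subtract a controller's own influence from its observations, and learn from what remains, which they call *Nature's y's*. They also show that errors in this subtraction can be paid for by the negative regret of strongly convex gradient descent. Equation (1.1) is a linear system whose inputs are probability measures, and we carry both ideas over to it. The main consequences are these.

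1. For a fixed real distribution, all published models converge at the uncontaminated rate, up to a factor $1/\lambda$ and a confidence term (Theorem 1).
2. For adversarial real data, the minimax log-loss regret is $\Theta(\log^2T)$ (Theorems 2 and 4). Without contamination it is $\Theta(\log T)$.
3. The learner must be improper. It must also mark its $t$-th model at rate $\Omega(1/t)$, which Theorem 1 matches up to a logarithm (Theorem 3).

**Organization.** Section 2 states the assumptions and Section 3 constructs the denoised observations. Section 4 gives the algorithms and upper bounds, which are proved in Sections 5 and 6. Appendix A states and proves the lower bounds.

### 1.1 Problem Setting

**Data Model.** Real data lies in a measurable space $\mathcal X$. The learner may also emit *marks* $\bot_0,\bot_1,\dots$, which are symbols outside $\mathcal X$. A reserved identifier string is an example. Write $\mathcal X^+$ for the enlarged space.

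**Interaction Model.** Each round $t=1,\dots,T$ has three steps.

1. The learner releases a distribution $Q_t$ on $\mathcal X^+$.
2. The adversary sees the whole history, including $Q_t$. It chooses a distribution $P_t^{\rm nat}$ on $\mathcal X$ and nonnegative weights $\lambda_t,w_{t,1},\dots,w_{t,t}$ that sum to one.
3. The learner observes $X_t$ drawn from (1.1), and nothing else.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before the draw of $X_t$. The adversary is *oblivious* if its choices are fixed in advance. A learner is *unmarked* if $Q_t(\mathcal X)=1$ always. Every proper learner is unmarked.

**Error and Regret.** Under *fixed nature*, $P_t^{\rm nat}=P^{\rm nat}$ for all $t$, and we bound the distance from each $Q_t$ to $P^{\rm nat}$. Under *adversarial nature*, we compete with a family of densities $\{p_\theta\}_{\theta\in\Theta}$. If $q_t$ is the density of $Q_t$ on $\mathcal X$, then

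$$\mathrm{Regret}_T=\max_{\theta\in\Theta}\sum_{t=1}^T\lambda_t\int\log\frac{p_\theta}{q_t}\,dP_t^{\rm nat}. \tag{1.2}$$

This is the excess log loss on the real part of the stream. Each $P_t^{\rm nat}$ may be a point mass, so individual sequences are covered. Both criteria evaluate the release $Q_t$ itself, so mass spent on marks counts as error. In particular, marking every output and filtering is not a solution.

### 1.2 Contributions

| Setting | No contamination | Unmarked learners | This paper |
|---|---|---|---|
| Fixed nature, error of $Q_t$ | $O(\varepsilon_t)$ | $\Omega(1)$ (Theorem 3) | $O(\varepsilon_t/\lambda)$ (Theorem 1) |
| Adversarial nature, regret | $\Theta(\log T)$ | $\Omega(T)$ (Corollary A.1) | $\Theta(\log^2T)$ (Theorems 2, 4) |

*Table 1. The rate $\varepsilon_t$ is any of those in Example 2.1, for a well-specified class. In the second row $\lambda$ is a constant. All lower bounds hold for Bernoulli models.*

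For *fixed nature*, the sharpest earlier result is due to Kanabar and Gastpar [2025]. On $d$ symbols, with a known real fraction $\lambda$ and contamination by the previous estimate only, they obtain total variation error of order $\sqrt{d/(\lambda^2t)}$. Theorem 1 gives $\sqrt{(d+\log(T/\delta))/(\lambda^2t)}$ with probability $1-\delta$, for unknown adaptive weights on all past models. It also covers nonparametric and misspecified classes.

In the nonparametric case, Wang, Niu and Li [2026] show that plain retraining with a base rate $t^{-p}$ converges at rate $t^{-\min\{p,\lambda\}}$, up to logarithms. Our learner keeps the uncontaminated exponent for every $\lambda>0$. Both improvements use marks, which those two papers do not. Theorem 3 shows that marks are unavoidable once the weights are arbitrary.

For *adversarial nature*, we know of no earlier log-loss guarantee under (1.1). For Bernoulli models whose real fraction lies in $[\lambda,3\lambda/2]$, we determine the minimax regret in both parameters: it is $\Theta(\lambda^{-1}\log^2T)$ for large $T$. A single change in the real distribution forces the second logarithm. With no change and oblivious weights, $O(\log T)$ is attainable (Proposition 4.1).

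### 1.3 Prior Work

**Recursive training.** Bertrand et al. [2024] and Gerstgrasser et al. [2024] show that retaining real data can stabilize retraining. Amin et al. [2026] study mean estimation and PAC learning with a fixed contamination parameter. Bakshi and Chakraborty [2026] derive sample sizes under which successive models improve, and note that these depend on mixing weights that may be unknown.

**Replay adversaries.** Dmitriev et al. [2025] introduced an adversary that may replay the label of any earlier hypothesis. They characterize mistake bounds for realizable binary classification, which can be far worse than without replay. Our formulation joins their adversary to the estimation problem of Kanabar and Gastpar. It differs from theirs in that the source is chosen before the sample is drawn.

**Watermarking.** Marking outputs to keep them out of later training sets goes back at least to Venugopal et al. [2011]. Kanabar and Gastpar [2026] add distortion-free watermarks to recursive estimation. They find a significant benefit only if the rate of missed synthetic samples shrinks with the real fraction. Under unknown weights the situation is different: our marks miss almost every synthetic sample, yet they restore consistency at the optimal rate.

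**Estimation and online learning.** We use inverse probability weighting [Horvitz and Thompson, 1952], as do positive-unlabeled learning [Elkan and Noto, 2008] and label-efficient prediction [Cesa-Bianchi et al., 2005]. We also use minimum-distance estimation [Yatracos, 1985] and strongly convex online gradient descent [Hazan et al., 2007].

## 2 Assumptions and Benchmarks

We write $\nu(\phi)=\int\phi\,d\nu$, and take all suprema and selections to be measurable.

**Assumption 1 (Real fraction).** $0<\lambda\le\lambda_t\le\Lambda\le1$ for all $t$.

One may always take $\Lambda=1$. Nothing is assumed about the weights $w_{t,s}$.

**Benchmark for fixed nature.** Let $\mathcal P$ be a class of distributions on $\mathcal X$. Let $\mathcal F$ be a class of test functions $\mathcal X\to[0,1]$ that contains the constant $1$. Test functions are extended by zero to the marks. For $\mathcal G\subseteq\mathcal F$, set

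$$\|\nu\|_{\mathcal G}=\sup_{\phi\in\mathcal G}|\nu(\phi)|,\qquad \mathrm{opt}=\inf_{P\in\mathcal P}\|P-P^{\rm nat}\|_{\mathcal F}.$$

When $\mathcal F$ consists of all indicators, $\|Q_t-P^{\rm nat}\|_{\mathcal F}$ is the total variation distance. Fix $\delta\in(0,1)$ and put $L=\log(8T/\delta)$.

**Definition 2.1 (Clean rate).** A sequence $(\varepsilon_n)$, together with classes $1\in\mathcal G_n\subseteq\mathcal F$, is a *clean rate* if $\sqrt n\,\varepsilon_n$ is nondecreasing and the following hold for every $n$.

- (i) $\|P-P'\|_{\mathcal F}\le\|P-P'\|_{\mathcal G_n}+\varepsilon_n$ for all $P,P'\in\mathcal P$.
- (ii) For every adapted sequence $X_1,\dots,X_n$ in $\mathcal X^+$, with probability at least $1-\delta/(2T)$,
$$\sup_{\phi\in\mathcal G_n}\Big|\sum_{t\le n}\big(\phi(X_t)-\mathbb E_t\phi(X_t)\big)\Big|\le n\varepsilon_n.$$

These are the usual hypotheses under which minimum-distance estimation from $n$ clean samples has error $3\,\mathrm{opt}+3\varepsilon_n$, except that (ii) is required for martingales. The standard rates meet this requirement.

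**Example 2.1.**

- *Finitely many tests.* Take $\mathcal G_n=\mathcal F$. The Azuma–Hoeffding inequality gives $\varepsilon_n=\sqrt{(\log|\mathcal F|+L)/n}$. For total variation on $d$ symbols, this is at most $\sqrt{(d+L)/n}$.
- *Any totally bounded class.* Take an $a$-cover of $\mathcal P$ with $N(a)$ elements. Let $\mathcal G_n$ contain the constant and, for each pair in the cover, one test that attains their distance to within $a$. Then (i) holds with slack $5a$. So one may take $\varepsilon_n=C\inf_a\{a+\sqrt{(\log N(a)+L)/n}\}$ for a universal $C$. This is Yatracos' rate. For a ball of $r$-Hölder densities on $[0,1]^D$ in total variation, it is $O(n^{-r/(2r+D)}+\sqrt{L/n})$.
- *Wasserstein distance on $[0,1]^D$, $D\ge3$.* Take $\mathcal G_n=\mathcal F$ to be the Lipschitz tests. By Azuma–Hoeffding, the process in (ii) has subgaussian increments in the supremum norm. Dudley's chaining bound then gives $\varepsilon_n=O_D(n^{-1/D}+\sqrt{L/n})$.

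**Benchmark for adversarial nature.** Let $P_\theta$ have density $p_\theta$, and set $\ell(\theta,x)=-\log p_\theta(x)$.

**Assumption 2 (Smoothness and strong convexity).** The set $\Theta\subset\mathbb R^d$ is compact and convex. For each $x$, the function $\ell(\cdot,x)$ is $\alpha$-strongly convex and $\beta$-smooth, with $\|\nabla\ell(\theta,x)\|\le G$. The score is centered: $\int\nabla\ell(\theta,x)\,P_\theta(dx)=0$ for all $\theta\in\Theta$.

This holds for minimal exponential families with bounded sufficient statistics, on compact convex parameter sets. It also holds for $\mathrm{Ber}(\theta)$ with $\theta\in[1/4,3/4]$, where $\alpha=16/9$, $\beta=16$ and $G=4$.

## 3 Recovering Nature's Data

The output of a linear system is $y_t=y_t^{\rm nat}+\sum_i\mathsf G^{[i]}u_{t-i}$, where the $u_t$ are inputs and $\mathsf G$ is the impulse response. Simchowitz et al. [2020] estimate $\mathsf G$ with random inputs and then subtract the sum. In (1.1), the releases are the inputs, the weights are the impulse response, and $\lambda_tP_t^{\rm nat}$ is Nature's $y$.

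Our weights change every round and need not decay, so an initial estimation phase is of no use. We instead estimate them from the same observation that they produce.

**Definition 3.1 (Marked release).** The marked release with index $j$, model $P_j$ on $\mathcal X$ and mark rate $m_j\in(0,1]$ is $(1-m_j)P_j+m_j\delta_{\bot_j}$. It may be released in several rounds. We write $\bar w_{t,j}$ for the total weight that it receives in round $t$.

**Definition 3.2 (Denoised observation).** If all releases are marked, define the signed measure

$$\hat y_t=\begin{cases}\delta_{X_t}&\text{if }X_t\in\mathcal X,\\[2pt] -\dfrac{1-m_j}{m_j}\,P_j&\text{if }X_t=\bot_j.\end{cases}$$

Each observed mark thus removes about $1/m_j$ copies of the corresponding model from the training set. No unmarked sample is ever classified as real or synthetic.

**Lemma 3.1 (Unbiasedness).** $\mathbb E_t\hat y_t=\lambda_tP_t^{\rm nat}$.

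*Proof.* The event $X_t\in\mathcal X$ contributes $\lambda_tP_t^{\rm nat}+\sum_j\bar w_{t,j}(1-m_j)P_j$. The mark $\bot_j$ has probability $\bar w_{t,j}m_j$, so it contributes $-\bar w_{t,j}(1-m_j)P_j$. ∎

**Lemma 3.2 (Variance).** If $\phi:\mathcal X\to\mathbb R^d$ is chosen before $X_t$ and $\|\phi\|\le G$, then

$$\mathbb E_t\|\hat y_t(\phi)\|^2\le G^2+\sum_j\bar w_{t,j}\frac{\|P_j(\phi)\|^2}{m_j}.$$

*Proof.* On $\mathcal X$ the squared norm is at most $G^2$. On $\bot_j$, which has probability $\bar w_{t,j}m_j$, it is at most $\|P_j(\phi)\|^2/m_j^2$. ∎

The numerator in Lemma 3.2 is what permits very rare marks. If $\phi$ is centered at the current model, then $\|P_j(\phi)\|$ scales with the distance from $P_j$ to that model. A mark rate comparable to the square of this distance keeps the variance bounded.

## 4 Algorithmic Description & Main Results

### 4.1 Main Result for Fixed Nature

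Epoch $0$ consists of rounds $1$ and $2$. Epoch $k\ge1$ consists of the rounds $2^k<t\le2^{k+1}$.

> **Algorithm 1 (Denoised minimum distance).**
> *Input:* class $\mathcal P$, tests $(\mathcal G_n)$, mark schedule $m(\cdot)$. Choose any $P_0\in\mathcal P$.
> For each epoch $k=0,1,\dots$, with $n=2^k$:
> 1. If $k\ge1$, form $Y=\sum_{t\le n}\hat y_t$ and $N=Y(\mathcal X)$. Let $P_k$ minimize $\|P-Y/N\|_{\mathcal G_n}$ over $\mathcal P$ to within $1/n$. If $N\le0$, choose any $P_k\in\mathcal P$.
> 2. Release $(1-m_k)P_k+m_k\delta_{\bot_k}$ throughout the epoch, where $m_k=m(n)$.

**Theorem 1 (Fixed nature).** Suppose that nature is fixed, Assumption 1 holds, and $(\varepsilon_n)$ is a clean rate. Run Algorithm 1 with $m(n)=\min\{1,140L/(\lambda^2n)\}$. Against every adaptive adversary, with probability at least $1-\delta$, for all $t\le T$,

$$\|Q_t-P^{\rm nat}\|_{\mathcal F}\le6\,\mathrm{opt}+\frac{26\,\varepsilon_t}{\lambda}+\frac{36}{\lambda}\sqrt{\frac Lt}.$$

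With $m(n)=\min\{1,\sqrt{L/n}\}$, the algorithm needs no knowledge of $\lambda$. The same bound then holds with the last term replaced by $420\lambda^{-2}\sqrt{L/t}$.

Neither schedule depends on the size of $\mathcal P$. The proof uses only $\sum_{t\le n}\lambda_t\ge\lambda n$, so individual rounds may be entirely synthetic. Theorem 3 shows that both the $1/t$ decay of the first schedule and the factor $1/\lambda$ are necessary for Bernoulli models.

### 4.2 Fast Rates under Strong Convexity & Adversarial Nature

When nature changes, an old model may be far from the current one, and the learner cannot foresee this when it sets the mark rate. The next algorithm marks more heavily when its iterate leaves the running average. Put $\mu=\lambda\alpha$ and $H=1+\log T$.

> **Algorithm 2 (Denoised gradient descent).**
> *Input:* $A>0$ and $\kappa\ge0$. Choose any $\theta_1\in\Theta$.
> For $t=1,\dots,T$:
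> 1. Set $\bar\theta_t=\frac1t\sum_{s\le t}\theta_s$ and $m_t=\min\{\frac12,\ \frac At+\kappa\|\theta_t-\bar\theta_t\|^2\}$.
> 2. Release $Q_t=(1-m_t)P_{\theta_t}+m_t\delta_{\bot_t}$ and observe $X_t$.
> 3. Set $g_t=\hat y_t(\nabla\ell(\theta_t,\cdot))$ and $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\frac{2}{\mu t}g_t\big)$, where $\Pi_\Theta$ is Euclidean projection.

**Theorem 2 (Adversarial nature).** Suppose Assumptions 1 and 2 hold. Run Algorithm 2 with $A=384\beta^2H/\mu^2$ and $\kappa=\mu/(32\Lambda)$. Against every adaptive adversary,

$$\mathbb E\,\mathrm{Regret}_T\le\frac{9G^2H}{\lambda\alpha}+\frac{960\,\Lambda\beta^2H^2}{\lambda^2\alpha^2}.$$

The bound has no explicit dependence on dimension. For Bernoulli models with $\Lambda=3\lambda/2$ it is $O(\lambda^{-1}\log^2T)$, which Theorem 4 matches. That lower bound uses oblivious weights and one change in nature. The change is essential:

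**Proposition 4.1.** Suppose in addition that nature is fixed and the adversary is oblivious. Then Algorithm 2 with $A=16\beta^2/\mu^2$ and $\kappa=0$ satisfies

$$\mathbb E\,\mathrm{Regret}_T\le\Big(\frac{21G^2}{\mu}+\frac{32\Lambda\beta^2}{\mu^2}\Big)H.$$

## 5 Analysis for Fixed Nature

This section proves Theorem 1. Put $B=140L/\lambda^2$. Let $n_0=B$ for the first schedule and $n_0=B^2/L$ for the second. In both cases $m(\cdot)$ is nonincreasing, and

$$n_0\,m(n_0)=B,\qquad n\,m(n)\ge B\ \text{ for }n\ge n_0,\qquad m(n)\le\sqrt{n_0/n}. \tag{5.1}$$

Fix an epoch $k\ge1$ and let $n=2^k$. For $j<k$, define

$$U=\sum_{t\le n}\Big(\mathbf 1\{X_t\in\mathcal X\}\delta_{X_t}-\mathbb E_t\big[\mathbf 1\{X_t\in\mathcal X\}\delta_{X_t}\big]\Big),$$

$$Z_j=\frac{1-m_j}{m_j}\sum_{t\le n}\big(\mathbf 1\{X_t=\bot_j\}-\mathbb P_t(X_t=\bot_j)\big).$$

By Lemma 3.1, $Y=(\sum_{t\le n}\lambda_t)P^{\rm nat}+U-\sum_jZ_jP_j$. Therefore

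$$N=\sum_{t\le n}\lambda_t+U(\mathcal X)-\sum_{j<k}Z_j, \tag{5.2}$$

$$Y-NP^{\rm nat}=\underbrace{U-U(\mathcal X)P^{\rm nat}}_{\text{sampling error}}-\underbrace{\sum_{j<k}Z_j\,(P_j-P^{\rm nat})}_{\text{denoising error}}. \tag{5.3}$$

Definition 2.1 controls the sampling error. In the denoising error, each fluctuation $Z_j$ is multiplied by the error of an earlier model. The next lemma bounds such sums.

**Lemma 5.1 (Denoising error).** Suppose $n=2^k\ge n_0$. Let $c,c_0,\dots,c_{k-1}>0$ be deterministic, with $c_j^2/m_j\le c^2n/B$ for all $j<k$. With probability at least $1-2^ke^{-L}$,

$$\sum_{j<k}c_j|Z_j|\le\frac{\lambda nc}{8}.$$

*Proof.* We use the inequality of Freedman [1975]. If martingale differences are at most $b$ and their conditional variances sum to at most $v$, then their sum exceeds $x>0$ with probability at most $\exp(-x^2/(2v+2bx/3))$.

Fix $\sigma\in\{\pm1\}^k$, and set

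$$\zeta_t=\sum_{j<k}\sigma_jc_j\frac{1-m_j}{m_j}\mathbf 1\{X_t=\bot_j\}.$$

Then $\sum_j\sigma_jc_jZ_j=\sum_{t\le n}(\zeta_t-\mathbb E_t\zeta_t)$. At most one term of $\zeta_t$ is nonzero, so

$$\mathbb E_t\zeta_t^2\le\sum_j\bar w_{t,j}\,c_j^2/m_j\le c^2n/B.$$

By (5.1), $1/m_j\le1/m_k\le n/B$. Hence $|\zeta_t|\le\max_j(c_j/\sqrt{m_j})(1/\sqrt{m_j})\le cn/B$.

Apply Freedman's inequality with $v=c^2n^2/B$, $b=2cn/B$ and $x=\lambda nc/8$. The exponent has magnitude

$$\frac{\lambda^2B}{64(2+\lambda/6)}\ge L.$$

A union bound over $\sigma$ finishes the proof. ∎

We apply the lemma with the target errors

$$e_j=6\,\mathrm{opt}+\frac{18\,\varepsilon_{2^j}}{\lambda}+\sqrt{\frac{n_0}{2^j}}.$$

**Lemma 5.2 (Earlier models are marked enough).** If $n=2^k\ge n_0$, then $\min\{1,e_j\}^2/m_j\le e_k^2n/B$ for all $j<k$.

*Proof.* The sequence $2^je_j^2$ is nondecreasing and at least $n_0$. If $2^j\ge n_0$, then (5.1) gives $e_j^2/m_j\le2^je_j^2/B\le ne_k^2/B$. If $2^j<n_0$, then $1/m_j\le1/m(n_0)=n_0/B\le ne_k^2/B$. ∎

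*Proof of Theorem 1.* For every epoch with $n_0\le n=2^k<T$, consider the events

$$\|U\|_{\mathcal G_n}\le n\varepsilon_n,\qquad\sum_{j<k}|Z_j|\le\frac{\lambda n}8,\qquad\sum_{j<k}\min\{1,e_j\}|Z_j|\le\frac{\lambda ne_k}8. \tag{5.4}$$

Definition 2.1(ii) applies to the first. Lemma 5.1 with $c_j=c=1$ applies to the second. Lemmas 5.1 and 5.2 apply to the third. Since $\sum_k2^k\le2T$, the total failure probability is at most $\delta/2+4Te^{-L}=\delta$. Assume that all these events hold.

We show by induction that $\|P_k-P^{\rm nat}\|_{\mathcal F}\le\min\{1,e_k\}$. This distance never exceeds $1$, so the claim is immediate when $e_k\ge1$, which includes $k=0$. Otherwise $n>n_0$ and $\varepsilon_n\le\lambda/18$, and (5.2) gives

$$N\ge\lambda n-\frac{\lambda n}{18}-\frac{\lambda n}8\ge\frac{\lambda n}2.$$

By (5.3), (5.4) and the induction hypothesis,

$$\|Y/N-P^{\rm nat}\|_{\mathcal G_n}\le\frac{2n\varepsilon_n+\lambda ne_k/8}{\lambda n/2}=\frac{4\varepsilon_n}{\lambda}+\frac{e_k}4.$$

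For any $P\in\mathcal P$, the choice of $P_k$ gives $\|P_k-P\|_{\mathcal G_n}\le2\|P-Y/N\|_{\mathcal G_n}+1/n$. Use Definition 2.1(i) and the triangle inequality, then take the infimum over $P$:

$$\|P_k-P^{\rm nat}\|_{\mathcal F}\le3\,\mathrm{opt}+\frac{9\varepsilon_n}{\lambda}+\frac1n+\frac{e_k}2\le e_k.$$

The last step uses $1/n\le\frac12\sqrt{n_0/n}$. This completes the induction.

A round $t$ of epoch $k$ satisfies $n\le t\le2n$, so $\varepsilon_n\le\sqrt2\,\varepsilon_t$. By (5.1),

$$\|Q_t-P^{\rm nat}\|_{\mathcal F}\le e_k+m_k\le6\,\mathrm{opt}+\frac{26\,\varepsilon_t}\lambda+3\sqrt{\frac{n_0}t}.$$

Substituting the two values of $n_0$ proves the theorem. ∎

## 6 Polylogarithmic Regret for Adversarial Nature

This section proves Theorem 2. The iterates need not converge, so the induction of Section 5 is unavailable. We charge both the marks and the denoising variance to the *dispersion*

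$$V=\sum_{t=1}^T\|\theta_t-\bar\theta_T\|^2.$$

The dispersion may be linear in $T$. We cancel it with negative regret, as Simchowitz et al. [2020, Section 8] cancel their movement cost.

Define

$$f_t(\theta)=\int\big(\ell(\theta,x)-\ell(\theta_1,x)\big)P_t^{\rm nat}(dx),\qquad \xi_t=g_t-\mathbb E_tg_t,\qquad S(\theta)=\sum_t\|\theta_t-\theta\|^2.$$

Lemma 3.1 gives $\mathbb E_tg_t=\lambda_t\nabla f_t(\theta_t)$. Strong convexity then gives

$$\lambda_t\big(f_t(\theta_t)-f_t(\theta)\big)\le\langle g_t-\xi_t,\theta_t-\theta\rangle-\frac\mu2\|\theta_t-\theta\|^2.$$

We have $q_t=(1-m_t)p_{\theta_t}$, and $-\log(1-m_t)\le2m_t$ because $m_t\le1/2$. Also $S(\theta)\ge V$ for every $\theta$. Hence

$$
\begin{aligned}
\mathrm{Regret}_T\le{}&\underbrace{2\Lambda\sum_tm_t}_{\text{mark cost}}+\underbrace{\max_{\theta\in\Theta}\Big\{\sum_t\langle g_t,\theta_t-\theta\rangle-\frac\mu4S(\theta)\Big\}}_{\text{descent error}}\\
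&+\underbrace{\max_{\theta\in\mathbb R^d}\Big\{\sum_t\langle\xi_t,\theta-\theta_t\rangle-\frac\mu8S(\theta)\Big\}}_{\text{noise error}}-\underbrace{\frac\mu8V}_{\text{negative regret}}.
\end{aligned}\tag{6.1}
$$

We treat these terms in order. All variables are bounded, since $m_t\ge\min\{1/2,A/T\}$.

**Lemma 6.1 (Mark cost).** $\sum_tm_t\le AH+\kappa V$.

*Proof.* Let $V_t=\sum_{s\le t}\|\theta_s-\bar\theta_t\|^2$. The point $\bar\theta_{t-1}$ minimizes $\sum_{s<t}\|\theta_s-\cdot\|^2$, so $V_t\ge V_{t-1}+\|\theta_t-\bar\theta_t\|^2$. Thus $\sum_t\|\theta_t-\bar\theta_t\|^2\le V$. Finally, $\sum_t1/t\le H$. ∎

**Lemma 6.2 (Descent error).** The descent error is at most $\sum_t\|g_t\|^2/(\mu t)$.

*Proof.* Projection is nonexpansive, so for $\theta\in\Theta$,

$$\langle g_t,\theta_t-\theta\rangle\le\frac{\mu t}4\big(\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2\big)+\frac{\|g_t\|^2}{\mu t}.$$

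The first terms on the right sum to at most $\frac\mu4S(\theta)$. ∎

The next lemma is an offset martingale bound of the kind used by Rakhlin and Sridharan [2014].

**Lemma 6.3 (Noise error).** The expected noise error is at most $\sum_t2\,\mathbb E\|g_t\|^2/(\mu t)$.

*Proof.* Put $c=\mu/8$ and

$$F_t(\theta)=\sum_{s\le t}\big(\langle\xi_s,\theta-\theta_s\rangle-c\|\theta-\theta_s\|^2\big),\qquad\Phi_t=\max_{\theta\in\mathbb R^d}F_t(\theta).$$

Then $F_{t-1}(\theta)=\Phi_{t-1}-c(t-1)\|\theta-u_t\|^2$, where $u_t$ maximizes $F_{t-1}$ and $u_1=\theta_1$. Let $v_t=((t-1)u_t+\theta_t)/t$. By convexity,

$$(t-1)\|\theta-u_t\|^2+\|\theta-\theta_t\|^2\ge t\|\theta-v_t\|^2.$$

Maximizing over $\theta$ therefore gives

$$\Phi_t\le\Phi_{t-1}+\langle\xi_t,v_t-\theta_t\rangle+\frac{\|\xi_t\|^2}{4ct}.$$

The vector $v_t-\theta_t$ is determined before $X_t$, so the middle term has mean zero. Sum over $t$ and use $\mathbb E\|\xi_t\|^2\le\mathbb E\|g_t\|^2$. ∎

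It remains to bound the variance, whichever old models the adversary replays.

**Lemma 6.4 (Variance is controlled by dispersion).** For $\kappa>0$, almost surely,

$$\sum_t\frac{\mathbb E_t\|g_t\|^2}{t}\le\Big(3G^2+\frac{2\beta^2}\kappa\Big)H+\frac{8\beta^2H}{A}V.$$

*Proof.* Let $b_{t,s}=P_{\theta_s}(\nabla\ell(\theta_t,\cdot))$. The score is centered and $\ell$ is smooth, so $\|b_{t,s}\|\le\min\{G,\beta\|\theta_t-\theta_s\|\}$. Lemma 3.2 gives

$$\mathbb E_t\|g_t\|^2\le G^2+\sum_{s\le t}w_{t,s}\frac{\|b_{t,s}\|^2}{m_s}. \tag{6.2}$$

If $m_s=1/2$, the ratio in (6.2) is at most $2G^2$. Otherwise $m_s=A/s+\kappa\|\theta_s-\bar\theta_s\|^2$, and

$$\frac{\|\theta_t-\theta_s\|^2}{m_s}\le\frac{2\|\theta_s-\bar\theta_s\|^2+2\|\theta_t-\bar\theta_s\|^2}{m_s}\le\frac2\kappa+\frac{2s}A\|\theta_t-\bar\theta_s\|^2.$$

Jensen's inequality gives $s\|\bar\theta_s-\bar\theta_T\|^2\le\sum_{r\le s}\|\theta_r-\bar\theta_T\|^2\le V$. Since $s\le t$,

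$$s\|\theta_t-\bar\theta_s\|^2\le2t\|\theta_t-\bar\theta_T\|^2+2V.$$

This bound does not depend on $s$. So on every sample path,

$$\mathbb E_t\|g_t\|^2\le3G^2+\frac{2\beta^2}\kappa+\frac{4\beta^2}A\big(t\|\theta_t-\bar\theta_T\|^2+V\big).$$

Divide by $t$, sum, and use $1+H\le2H$. ∎

*Proof of Theorem 2.* Take expectations in (6.1) and apply Lemmas 6.1–6.4:

$$\mathbb E\,\mathrm{Regret}_T\le2\Lambda AH+\frac{3H}\mu\Big(3G^2+\frac{2\beta^2}\kappa\Big)+\Big(2\Lambda\kappa+\frac{24\beta^2H}{\mu A}-\frac\mu8\Big)\mathbb EV.$$

For our parameters, the coefficient of $\mathbb EV$ is $\mu/16+\mu/16-\mu/8=0$. The remaining terms equal

$$\frac{768\Lambda\beta^2H^2}{\mu^2}+\frac{9G^2H}\mu+\frac{192\Lambda\beta^2H}{\mu^2}.$$

The theorem follows because $H\ge1$. ∎

*Proof of Proposition 4.1.* Now $f_t=f$ for all $t$. Let $\theta_\star$ minimize $f$ over $\Theta$, so that $\langle\nabla f(\theta),\theta-\theta_\star\rangle\ge\alpha\|\theta-\theta_\star\|^2$ on $\Theta$. With $D_t=\mathbb E\|\theta_t-\theta_\star\|^2$, this gives $D_t\le G^2/\alpha^2$ and

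$$D_{t+1}\le\Big(1-\frac4t\Big)D_t+\frac{4\,\mathbb E\|g_t\|^2}{\mu^2t^2}.$$

Put $\Gamma=16G^2/\mu^2$. We claim that $tD_t\le\Gamma$ for all $t$. This holds for $t\le4$. Suppose it holds up to time $t$. The weights are deterministic, so (6.2) gives

$$\mathbb E\|g_t\|^2\le3G^2+\max_{s\le t}\frac{2\beta^2s}A(D_t+D_s)\le3G^2+\frac{4\beta^2\Gamma}A=7G^2.$$

For $t\ge4$ it follows that $D_{t+1}\le\Gamma(t-2)/t^2\le\Gamma/(t+1)$. This proves the claim, and with it $\mathbb E\|g_t\|^2\le7G^2$ for all $t$. Now apply (6.1) and Lemmas 6.1–6.3. ∎

## 7 Concluding Remarks

Arbitrary replay of a learner's earlier models makes unmarked learning impossible. A mark rate of about $1/t$ restores nearly the uncontaminated guarantees, because the marks let the learner subtract its own contribution in expectation.

The guarantees assume that replayed samples are drawn faithfully from the releases. They do not cover an adversary that strips marks or selects samples by their content. Data from other parties' models counts as part of nature. Two quantitative questions remain open: the optimal regret when $\Lambda/\lambda$ is large, and whether the factor $\lambda^{-2}$ in Theorem 1 is needed when no lower bound on the real fraction is known.

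## A Lower Bounds

In this appendix $\mathcal X=\{0,1\}$, and the benchmark is $\{\mathrm{Ber}(\theta):\theta\in[1/4,3/4]\}$. The learner may be randomized. It may release distributions on any measurable space containing $\mathcal X$, so its marks may carry arbitrary content.

### A.1 Marks Are Necessary

**Theorem 3.** Fix a learner and rounds $1\le s<t$. In each case below, there are a fixed $P^{\rm nat}$ in the benchmark and an adversary such that $\mathrm{TV}(Q_t,P^{\rm nat})\ge r$ with probability at least $1/8$. The adversary leaves all rounds before $s$ uncontaminated.

(a) Suppose $Q_s(\mathcal X)\ge1-m$ always. Then the claim holds with real fraction at least $1/2$ and
$$r=\frac1{640\sqrt{s\max\{1,tm\}}}.$$

(b) Suppose that on clean $\mathrm{Ber}(1/2)$ data, $\mathrm{TV}(Q_s,\mathrm{Ber}(1/2))\le1/4$ with probability at least $3/8$. Then for any $\lambda\in(0,1]$, the claim holds with real fraction at least $\lambda$ and
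$$r=\frac1{50\sqrt{\max\{s,\lambda^2t\}}}.$$

By (a), an unmarked learner given $s-1$ clean samples stays at error $\Omega(s^{-1/2})$ forever. Also by (a), error at most $C/\sqrt t$ with probability above $7/8$, at a time $t>\max\{1,(640C)^2\}s$, requires $m\ge1/((640C)^2s)$. By (b), one moderately accurate release eventually forces the factor $1/\lambda$.

*Proof.* Both parts compare two environments, $\mathbb P$ and $\mathbb P'$. Their real distributions are $\mathrm{Ber}(p)$ and $\mathrm{Ber}(p')$, where $p'=p+\epsilon$ and $p,p'\in[0.4,0.6]$. We will choose an event $E$, determined by $Q_s$, with $\mathbb P(E)\ge3/8$. Both environments are uncontaminated before round $s$, and remain so if $E$ fails. On $E$, they replay $Q_s$ from round $s$ on, which produces i.i.d. observations with laws $M$ and $M'$.

Consider the transcript consisting of the learner's coins, $X_1,\dots,X_{s-1}$, and, only on $E$, $X_s,\dots,X_{t-1}$. By the chain rule and $\mathrm{KL}\le\chi^2$, its laws satisfy

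$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le5s\epsilon^2+t\sup_E\chi^2(M'\|M). \tag{A.1}$$

Suppose this is at most $1/32$. By Pinsker's inequality, the laws are within $1/8$ in total variation. Let

$$F=E\cap\{|Q_t(\{1\})-p|\ge\epsilon/2\},$$

and define $F'$ likewise with $p'$. Both events are determined by the transcript, and $F\cup F'=E$. Hence

$$\mathbb P(F)+\mathbb P'(F')\ge\tfrac38-\tfrac18=\tfrac14. \tag{A.2}$$

This gives the claim with $r=\epsilon/2$. It remains to construct the environments.

*Part (a).* Let $q=Q_s(\{1\})/Q_s(\mathcal X)$, with $q=0$ if the denominator vanishes. Put $h=1/(16\sqrt s)$. The laws of $s-1$ samples from $\mathrm{Ber}(1/2\pm h)$ are within $h\sqrt{10s}\le1/4$ in total variation. The number $q$ is always at distance at least $h$ from one of $1/2\pm h$. So for one choice $p\in\{1/2\pm h\}$, the event $E=\{|q-p|\ge h\}$ has probability at least $3/8$ under $\mathrm{Ber}(p)$.

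Set $\epsilon=h/(20\sqrt{\max\{1,tm\}})$. On $E$, the two environments use the real fractions

$$\gamma=\frac34,\qquad\gamma'=\gamma\,\frac{p-q}{p'-q}.$$

Then $|\gamma'-\gamma|\le\gamma\epsilon/(h-\epsilon)\le\epsilon/h\le1/20$, so both are admissible. Since $\gamma(p-q)=\gamma'(p'-q)$,

$$M-M'=(\gamma'-\gamma)\big(Q_s-\mathrm{Ber}(q)\big).$$

Let $m'=1-Q_s(\mathcal X)\le m$. On $\mathcal X$, we have $Q_s-\mathrm{Ber}(q)=-m'\mathrm{Ber}(q)$, and $M$ gives each point mass at least $1/4$. Outside $\mathcal X$, we have $M=Q_s/4$. Thus

$$\chi^2(M'\|M)\le(\epsilon/h)^2(4m'^2+4m')\le8m(\epsilon/h)^2.$$

The right side of (A.1) is at most $(\epsilon/h)^2(5/256+8tm)\le9/400<1/32$.

*Part (b).* Take $p=1/2$ and $E=\{\mathrm{TV}(Q_s,\mathrm{Ber}(1/2))\le1/4\}$. On $E$, both environments use the real fraction $\lambda$. Then $M'-M=\lambda\epsilon(\delta_1-\delta_0)$, and $M$ gives each point of $\mathcal X$ mass at least $1/4$. So $\chi^2(M'\|M)\le8\lambda^2\epsilon^2$. With $\epsilon=1/(25\sqrt{\max\{s,\lambda^2t\}})$, the right side of (A.1) is at most $13/625<1/32$. ∎

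**Corollary A.1.** Every unmarked learner has expected regret $\Omega(T)$ against some adversary with real fraction at least $1/2$.

*Proof.* Take $s=1$ and $m=0$ in part (a). Then $\epsilon$ is a constant, and the two environments do not depend on $t$. In either one, Pinsker's inequality gives

$$\mathrm{Regret}_T\ge\sum_t\lambda_t\,\mathrm{KL}(P^{\rm nat}\|Q_t)\ge\sum_t\mathrm{TV}(Q_t,P^{\rm nat})^2.$$

Sum (A.2) over $t=2,\dots,T$. ∎

### A.2 The Second Logarithm Is Necessary

**Theorem 4.** Let $\lambda\in(0,1/2]$ and $c=1/26000$. There is a $T_0(\lambda)$ with the following property. For every $T\ge T_0(\lambda)$ and every learner, some oblivious adversary with $\lambda_t\in[\lambda,3\lambda/2]$ forces

$$\mathbb E\,\mathrm{Regret}_T\ge\frac{c\log^2T}{\lambda}.$$

The real distribution changes at most once.

The proof first finds an early release with few marks. Nature then changes, and the adversary uses that release to hide the size of the change.

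We use the van Trees inequality [Gill and Levit, 1995]. Let $u$ have an absolutely continuous prior density on an interval, vanishing at the endpoints, with Fisher information $J$. Suppose we observe $n$ i.i.d. samples from a regular family whose Fisher information is at most $\iota$ for every $u$. Then every estimator satisfies $\mathbb E(\hat u-u)^2\ge1/(J+n\iota)$.

*Proof.* Suppose that a learner has expected regret at most $R=c\lambda^{-1}\log^2T$ against all such adversaries. Throughout, $T$ is sufficiently large in terms of $\lambda$. Let $P_\circ=\mathrm{Ber}(1/4)$.

*Step 1: an early release is close to $P_\circ$.* In the *base environment*, $P_t^{\rm nat}=P_\circ$ and $\lambda_t=\lambda$, and the remaining weight is on $Q_1$. The regret bound gives

$$\lambda\sum_t\mathbb E\,\mathrm{KL}(P_\circ\|Q_t)\le R.$$

The sum of $1/s$ over the integers $s\in[T^{1/8},T^{1/4}]$ is at least $(\log T)/9$. So some deterministic $s$ in this range satisfies

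$$\mathbb E\,\mathrm{KL}(P_\circ\|Q_s)\le\frac{9R}{\lambda s\log T}=\frac k2,\qquad\text{where }k=\frac{18c\log T}{\lambda^2s}.$$

By Markov's inequality, $E=\{\mathrm{KL}(P_\circ\|Q_s)\le k\}$ has probability at least $1/2$.

For large $T$ we have $k\le1/32$. On $E$, Pinsker's inequality then gives $\mathrm{TV}(P_\circ,Q_s)\le1/8$, and hence $dP_\circ/dQ_s\le2$. For $\rho\in[0,2]$ we have $(\rho-1)^2\le4(\rho\log\rho-\rho+1)$. Therefore

$$\chi^2(P_\circ\|Q_s)\le4k\quad\text{on }E. \tag{A.3}$$

*Step 2: hiding a change.* For $u\in[1,3/2]$, let

$$p_u=\frac14+\frac1{2u}\in\Big[\frac7{12},\frac34\Big].$$

*Environment $u$* agrees with the base environment before round $s$. From round $s$ on, it uses $P_t^{\rm nat}=\mathrm{Ber}(p_u)$ and $\lambda_t=\lambda u$, with the remaining weight on $Q_s$.

Condition on the learner's coins and on $X_1,\dots,X_{s-1}$. Their joint law does not depend on $u$. The later observations are i.i.d. with law

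$$M_u=\lambda u\,\mathrm{Ber}(p_u)+(1-\lambda u)Q_s=Q_s+\lambda u\,(P_\circ-Q_s)+\frac\lambda2(\delta_1-\delta_0).$$

On $E$, the density $dM_u/dQ_s$ is bounded, affine in $u$, and at least $1-\lambda u\ge1/4$. So the family is regular. By (A.3), its Fisher information is at most

$$4\lambda^2\chi^2(P_\circ\|Q_s)\le16\lambda^2k=\frac{288c\log T}{s}=:\iota.$$

*Step 3: regret after the change.* Draw $u$ from the density $4\cos^2(2\pi(u-5/4))$ on $[1,3/2]$, which has $J=16\pi^2\le160$. Define $\hat u_t$ by clipping $Q_t(\{1\})$ to $[7/12,3/4]$ and inverting the map $u\mapsto p_u$. Since $|dp_u/du|\ge2/9$, Pinsker's inequality gives

$$\mathrm{KL}(\mathrm{Ber}(p_u)\|Q_t)\ge\frac8{81}(\hat u_t-u)^2\ge\frac{(\hat u_t-u)^2}{11}.$$

Take $\theta=p_u$ as the comparator in (1.2). Each round $t\ge s$ contributes $\lambda u\,\mathrm{KL}(\mathrm{Ber}(p_u)\|Q_t)\ge0$. The release $Q_t$ depends on $u$ only through $t-s$ samples from $M_u$. By the van Trees inequality on $E$, the expected contribution of these rounds is at least

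$$\frac\lambda{22}\sum_{n=0}^{T-s}\frac1{160+n\iota}\ge\frac{\lambda}{22\iota}\log\Big(1+\frac{\iota(T-s)}{160}\Big)\ge\frac{\lambda\log T}{44\,\iota}=\frac{\lambda s}{12672\,c}\ge2\lambda s.$$

The second inequality uses $s\le T^{1/4}$ and large $T$.

*Step 4: regret before the change.* Each round $t<s$ contributes

$$\lambda\big(\mathrm{KL}(P_\circ\|Q_t)-\mathrm{KL}(P_\circ\|\mathrm{Ber}(p_u))\big)\ge-\frac\lambda2\log3\ge-\lambda.$$

Averaged over $u$, the expected regret is therefore at least $2\lambda s-\lambda s\ge\lambda T^{1/8}$. This exceeds $R$ for large $T$, a contradiction. ∎
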